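\documentclass[11pt,a4paper]{scrartcl}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper]{geometry}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}{Remark}[section]
\newtheorem{ass}{Assumption}
\renewcommand{\theass}{$\mathcal A$.\arabic{ass}}

\newcommand{\E}{\operatorname{E}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\ent}{\operatorname{ent}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\Z}{\mathbf Z_n}
\newcommand{\Ci}{\mathcal C}
\newcommand{\fp}{f_{\mathrm{param}}}
\newcommand{\eps}{\epsilon}

\begin{document}

\title{Beyond Gaussian working models: Posterior consistency and contraction
rates for the nonparametrically corrected likelihood}
\author{Claude}
\date{Autonomous unpublished manuscript}
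\maketitle

\begin{abstract}
\textbf{Abstract.}
The nonparametrically corrected likelihood is known to give a consistent
posterior for the spectral density when the working model is Gaussian and
fixed. We treat autoregressive working models with non-Gaussian innovations,
allowing priors on the innovation density, the coefficients and the order. If
the order is unbounded a priori, the posterior is consistent for linear
processes with sub-Gaussian innovations and any continuous non-vanishing
transfer function, whether causal and invertible or not. The condition on the
order is sharp: for a class of smooth innovation densities, a bounded order
suffices only if the density is Gaussian. We also obtain adaptive contraction
rates, in particular $(\log n/n)^{\alpha/(2\alpha+1)}$ for causal invertible
processes of smoothness $\alpha$, and $L_1$-consistency with unknown
normalising constant.
\end{abstract}

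\section{Introduction}

Bayesian spectral analysis needs a likelihood, although the spectral density
describes only the second moments of a time series. The usual remedy is the
Whittle likelihood, which fills in the missing information by Gaussian
assumptions. Building on the bootstrap of \citet{KP}, \citet{KEMM} proposed to
take this information from a parametric working model instead, and to adjust
its spectral density nonparametrically. Their construction makes sense for any
innovation distribution.

The asymptotic theory, however, has been confined to Gaussian working models.
\citet{KEMM} extended the $L_1$-consistency theorem of \citet{CGR} to the
corrected likelihood. They assume Gaussian data with a continuously
differentiable spectral density, a fixed Gaussian working model and a known
normalising constant. \citet{TKLM} proved sup-norm consistency for non-Gaussian
data. Their working model is again Gaussian and fixed, and their prior is
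restricted to a ball of Lipschitz functions with a common positive lower bound.
\citet{LKLM} proved contiguity for a multivariate version with Gaussian data
and working model. Contraction rates have been obtained for Gaussian series
under the Whittle likelihood \citep{GV,SG,MKM} and under the exact likelihood
\citep{RCL,GZ}.

In their conclusion, \citet{KEMM} ask about non-Gaussian working models. They
name a Dirichlet mixture prior for the innovations as the eventual aim, and
they suggest a prior on the autoregressive order as a separate extension. We
show that the two extensions belong together. A non-Gaussian linear process
depends on the phase of its transfer function as well as on the modulus. This
classical fact underlies blind deconvolution \citep{Don,LR82} and likelihood
inference for non-invertible ARMA models \citep{LR96}. The spectral correction
changes only the modulus, so the phase has to come from the working model. An
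autoregression of bounded order cannot always supply it, and the error then
biases the spectral density itself. Autoregressions of unbounded order can
approximate every continuous phase up to a sign and a time shift, even that of
a non-causal or non-invertible process.

Section~\ref{sec:lik} describes this division of labour. Section~\ref{sec:bayes}
specifies the prior and states the results on consistency, inconsistency and
rates. Section~\ref{sec:concl} discusses their scope. All proofs are in
Appendix~\ref{sec:proofs}.

\section{Likelihood approximation for linear time series}\label{sec:lik}

\subsection{Corrected likelihood revisited}

Let $\lambda_j=2\pi j/n$ and $\hat x_j=n^{-1/2}\sum_{t=1}^nx_te^{-it\lambda_j}$,
$j=0,\dots,n-1$. For a $2\pi$-periodic function $h$ with
$h(-\lambda)=\overline{h(\lambda)}$, let $\Ci(h)$ be the real circulant
$n\times n$ matrix that multiplies $\hat x_j$ by $h(\lambda_j)$.

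The working model is a stationary causal autoregression
$Y_t=\sum_{l=1}^pa_lY_{t-l}+e_t$, where the $e_t$ are i.i.d.\ with a density $g$
of mean zero and variance one. Write
\[
 a(\lambda)=1-\sum_{l=1}^pa_le^{-il\lambda}=\prod_{l=1}^p(1-\zeta_le^{-i\lambda}),
 \qquad \fp=\frac1{2\pi|a|^2},\qquad R(a)=\frac{\max\fp}{\min\fp},
\]
with $|\zeta_l|<1$. Let $p_{\mathrm{param}}(\cdot|a,g)$ be the exact density of
$(Y_1,\dots,Y_n)$. For a positive spectral density $f$ and $\theta=(a,g,f)$, the
corrected likelihood of \citet{KEMM} for $\Z=(Z_1,\dots,Z_n)^T$ is
\begin{equation}\label{eq:lik}
 q_\theta(\Z)=\det\Ci(f/\fp)^{-1/2}\;
 p_{\mathrm{param}}\big(\Ci(f/\fp)^{-1/2}\Z\,\big|\,a,g\big).
\end{equation}
This is the density of a probability measure $Q_\theta$ on $\mathbb R^n$. For
$p=0$ and Gaussian $g$ it is the Whittle likelihood.

\subsection{Modulus and phase}

Let $\mathcal G_K$ be the set of densities $g$ with mean zero, variance one and
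$\int e^{x^2/K^2}g(x)\,dx\le2$. We write $\ent$ for differential entropy and
$\KL$ for Kullback--Leibler divergence.

\begin{ass}\label{ass:data}
$Z_t=\sum_{l\in\mathbb Z}\psi_l\xi_{t-l}$, where the $\xi_t$ are i.i.d.\ with a
density $g_0\in\mathcal G_K$ of finite entropy. The $\psi_l$ are real, and
$\sum_l\psi_le^{-il\lambda}$ is the Fourier series of a continuous function
$\psi$ without zeros.
\end{ass}

The true spectral density is $f_0=|\psi|^2/2\pi$. We denote the law of $\Z$ by
$P_0$ and its density by $p_0$. By shifting the index of the $\xi_t$ and, if
necessary, changing their sign, we always arrange that $\psi$ has winding
number zero and $\psi(0)>0$. The density $g_0$ refers to this representation.
Then $\psi=|\psi|e^{i\vartheta}$ with $\vartheta$ continuous, odd and
$2\pi$-periodic.

\begin{proposition}\label{prop:phase}
Let $h_\theta=(a/|a|)(2\pi f)^{-1/2}$.
\begin{enumerate}
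\item[(a)] Under $Q_\theta$, the coordinates $p+1,\dots,n$ of $\Ci(h_\theta)\Z$
are i.i.d.\ with density $g$.
\item[(b)] For every $\delta>0$ there is a causal $a$ with
$\|a/|a|-e^{-i\vartheta}\|_\infty<\delta$.
\end{enumerate}
\end{proposition}

Thus $h_\theta$ is the filter that produces the residuals. Its modulus is
determined by $f$ and its phase by $a$, and by (b) it can be brought
arbitrarily close to $1/\psi$.

\section{Bayesian semiparametric approach with a non-Gaussian working model}
\label{sec:bayes}

\subsection{Prior for the correction and the working model}

Following \citet{KEMM}, let $f=c_\eta\fp^\eta$ with $0\le\eta\le1$, where
$c_\eta$ is even and
\[
 c_\eta(\pi\omega)=\tau\sum_{l=1}^kw_l\,\beta(\omega|l,k-l+1),\qquad
 w_l=G\Big(\frac{l-1}k,\frac lk\Big],\qquad 0\le\omega\le1 .
\]
Here $\beta(\cdot|l,m)$ is the beta density. For $\kappa>0$ and $\Lambda\ge1$ put
\[
 \mathcal N(\kappa,\Lambda)=\{g=e^{-V}\in\mathcal G_K:\ V\in C^2(\mathbb R),\
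 V''\le\Lambda,\ \KL(g_0,g)\le\kappa\}.
\]

\begin{ass}\label{ass:prior}
Under the prior $\Pi$, the components $(p,a)$, $g$, $\eta$, $k$, $G$, $\tau$ are
independent, and for some $B,b>0$:
\begin{itemize}
\item[(P1)] $0<\Pi(k)\le Be^{-bk\log k}$ and $\Pi(p)\le Be^{-bp\log p}$ for all
$k,p\ge1$.
\item[(P2)] $G$ is a Dirichlet process whose base measure has a density on
$[0,1]$ that is bounded and bounded away from zero.
\item[(P3)] $\tau$ has a positive continuous density on $(0,\infty)$, and
$\Pi(|\log\tau|>x)\le Be^{-bx}$.
\item[(P4)] $g\in\mathcal G_K$ almost surely, and for every $\kappa>0$ there is
a $\Lambda$ with $\Pi(g\in\mathcal N(\kappa,\Lambda))>0$.
\end{itemize}
\end{ass}

The priors for $k$, $G$ and $\tau$ used in the computations of \citet{KEMM}
satisfy these conditions. Any of $p$, $a$, $g$, $\eta$ may be fixed. No bounds
are imposed on $f$, and the $\zeta_l$ may approach the unit circle.

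\begin{remark}\label{rem:dpm}
Condition (P4) admits Dirichlet mixtures of normals. Let $F$ be a Dirichlet
process whose base measure has support $[-A,A]$, $A>1$, and let $\sigma$ be
independent with full support in $(0,\infty)$. Condition $F*N(0,\sigma^2)$ on
having variance greater than $1/4$, and let $g$ be its standardised density.
Then (P4) holds for every $g_0$ of this form, including the standard normal
density. It also holds for every standardised $g_0$ of finite entropy that
vanishes outside $[-A,A]$.
\end{remark}

\subsection{Posterior consistency}

Let $\Pi_n(\cdot|\Z)$ be the posterior computed from \eqref{eq:lik}. All its
limits below are in $P_0$-probability. We first measure the error by
\[
 d(f,f_0)^2=\frac1{2\pi}\int_{-\pi}^\pi\Delta_f(\lambda)^2\,d\lambda,\qquad
 \Delta_f=\frac{f-f_0}{f+f_0},
\]
and turn to the $L_1$-norm in Corollary~\ref{cor:L1}.

\begin{theorem}\label{thm:cons}
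Let Assumptions \ref{ass:data} and \ref{ass:prior} hold, and suppose that
\begin{equation}\label{eq:phase}
 \Pi\big(\|a/|a|-e^{-i\vartheta}\|_\infty<\delta\big)>0\quad\text{for all }\delta>0 .
\end{equation}
Then $\Pi_n(d(f,f_0)>\eps|\Z)\to0$ for every $\eps>0$. Moreover:
\begin{enumerate}
\item[(a)] If $p$ is unbounded a priori and, given $p$, the coefficients have
full support in the causal region, then \eqref{eq:phase} holds for every $\psi$.
\item[(b)] Whatever the prior on $(p,a)$, every mean zero stationary Gaussian
series with continuous positive spectral density has a representation that
satisfies Assumption~\ref{ass:data} and \eqref{eq:phase}.
\end{enumerate}
\end{theorem}

The next theorem shows that an unbounded order is needed in (a), even when the
innovation density is known and the data come from a causal invertible ARMA
model. Call $g=e^{-V}$ \emph{regular} if it has variance one, $V\in C^4$ is
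even, $V''$ lies between two positive constants, and $V^{(4)}$ is bounded.

\begin{theorem}\label{thm:incons}
Let $g$ be fixed, regular and not Gaussian. Let Assumption~\ref{ass:prior} hold
with $g_0=g$, and let $p$ be bounded a priori. Let $a^0$ be a causal point of
maximal degree in the support of the prior of $a$. For all sufficiently small
$\nu\ne0$, the process
\begin{equation}\label{eq:arma}
 Z_t-\sum_la^0_lZ_{t-l}=\xi_t-2\nu\xi_{t-1}+\nu^2\xi_{t-2},
 \qquad \xi_t\text{ i.i.d.\ with density }g,
\end{equation}
satisfies $\Pi_n(d(f,f_0)\le\eps_n|\Z)\to0$ for every sequence $\eps_n\to0$. In
particular, the posterior is inconsistent.
\end{theorem}

Together the two theorems give a characterisation.

\begin{corollary}
Let $g$ be fixed and regular, let Assumption~\ref{ass:prior} hold with $g_0=g$,
and let the coefficients have full support given $p$. The posterior is
consistent for all processes in Assumption~\ref{ass:data} with innovation
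density $g$ if and only if $g$ is Gaussian or $p$ is unbounded a priori.
\end{corollary}

\subsection{Posterior contraction rates}

Rates need quantitative lower bounds on the prior. With $\eps_n$ denoting the
rate in question, we use the following conditions.
\begin{itemize}
\item[(P5)] $\Pi(k)\ge e^{-Bk\log(k+1)}$ for all $k$. For some fixed $\Lambda$ and
all large $n$, $\Pi(g\in\mathcal N(\eps_n^2,\Lambda))\ge e^{-Bn\eps_n^2}$.
\item[(P6)] For every $r$ there is a $B_r$ such that, for all $p\ge1$, the joint
prior density of $(p,a_1,\dots,a_p)$ is at least $e^{-B_rp\log(p+1)}$ at all
causal $a$ with $R(a)\le r$.
\end{itemize}
The second part of (P5) is automatic if $g$ is fixed at $g_0$ and (P4) holds.

\begin{remark}\label{rem:pacf}
Uniform priors on the partial autocorrelations, as in \citet{KEMM}, together
with $\Pi(p)\propto e^{-bp\log p}$ satisfy (P1) and (P6). This remains true if
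the joint density is multiplied by $e^{-R(a)^2}$ and renormalised.
\end{remark}

\begin{theorem}\label{thm:rates}
Let Assumptions \ref{ass:data}, \ref{ass:prior} and (P5) hold, and let $\psi$
belong to the periodic H\"older class $C^\alpha$ for a non-integer $\alpha>0$.
Then $\Pi_n(d(f,f_0)>M_n\eps_n|\Z)\to0$ for every $M_n\to\infty$ in each of the
following cases.
\begin{enumerate}
\item[(a)] $\eps_n=(\log n/n)^{\alpha/(2\alpha+1)}$, provided that (P6) holds,
$\Pi(\eta\ge1-\delta)\ge b\delta$ for small $\delta$, and the process is either
Gaussian or causal and invertible.
\item[(b)] $\eps_n=(\log n/n)^{\alpha/(2\alpha+2)}$, provided that either (P6)
holds or the process is Gaussian.
\end{enumerate}
\end{theorem}

Causal and invertible means here that $\psi$, as a function of
$z=e^{-i\lambda}$, extends to a continuous function without zeros on $|z|\le1$
that is analytic inside. The prior does not depend on $\alpha$. Up to the
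logarithm, the rate in (a) is the minimax rate for Gaussian series \citep{Ben}.

\begin{corollary}\label{cor:L1}
\begin{enumerate}
\item[(a)] In Theorem~\ref{thm:cons}, let $a$ and $\eta$ be fixed and put
$c_{0,\eta}=f_0/\fp^\eta$. Instead of (P3), fix
$\tau=\int_0^1c_{0,\eta}(\pi\omega)\,d\omega$. Then
$\Pi_n(\|c_\eta-c_{0,\eta}\|_1>\eps|\Z)\to0$ for all $\eps>0$.
\item[(b)] In Theorem~\ref{thm:rates}, let $\alpha>1/2$ in case (a) and
$\alpha>1$ in case (b), and suppose that $\Pi(R(a)>r)\le Be^{-br^2}$. Then
$\Pi_n(\|f-f_0\|_1>M_n\eps_n|\Z)\to0$.
\end{enumerate}
\end{corollary}

By Theorem~\ref{thm:cons}(b), part (a) contains the consistency theorem of
\citet{KEMM} for their autoregressive working models, with smoothness of $f_0$
weakened to continuity. Their smoothness assumption implies $f_0\in C^\alpha$
for some $\alpha>1$. So, for their prior on $k$, part (b) removes the assumption
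that $\tau$ is known and adds a rate. The tail condition in (b) holds for any
fixed $a$ and for the second prior in Remark~\ref{rem:pacf}.

\section{Conclusion}\label{sec:concl}

The corrected likelihood can be combined with a non-Gaussian, and even a
nonparametric, model for the innovations, provided that the working model is
rich enough to supply the phase. A prior on the autoregressive order achieves
this. Without it, replacing the Gaussian density by the true innovation density
can destroy consistency.

The results have limits. They concern linear processes and uniformly
sub-Gaussian innovations, so they do not contain the theorem of \citet{TKLM},
which allows non-linear data under a Gaussian working model. The $L_1$-norm is
reached only under the conditions of Corollary~\ref{cor:L1}. We do not know
whether the rate in Theorem~\ref{thm:rates}(b) can be improved for this prior.
A natural next question is whether a non-Gaussian working model leads to
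efficient inference for functionals of the spectral density.

\appendix
\section{Appendix: Proofs}\label{sec:proofs}

Throughout, $n$ is large, and $c,C$ are positive constants that do not depend on
$n$ or $\theta$ and may change from line to line. For matrices, $\|\cdot\|$ is
the operator norm and $\|\cdot\|_F$ the Frobenius norm. We use two known
inequalities for a vector $\xi$ of i.i.d.\ variables with density
$g\in\mathcal G_K$. The Hanson--Wright inequality \citep{RV} states that, with
$c$ depending only on $K$,
\begin{equation}\label{eq:HW}
 P\big(|\xi^TM\xi-\tr M|>x\big)\le
 2\exp\big(-c\min\{x^2/\|M\|_F^2,\ x/\|M\|\}\big).
\end{equation}
The inequality of \citet{ZF} states that, if $\ent(g)$ is finite and $L$ has $m$
linearly independent rows,
\begin{equation}\label{eq:ZF}
 \ent(L\xi)\ge m\ent(g)+\tfrac12\log\det LL^T .
\end{equation}
Both extend by truncation to infinite sequences $\xi$ and bounded operators of
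finite rank. In \eqref{eq:ZF} the discarded tail is an independent summand, and
adding it cannot decrease the entropy.

\subsection{Preliminaries}

\begin{proof}[Proof of Proposition~\ref{prop:phase}]
Under $Q_\theta$, the vector $Y=\Ci(f/\fp)^{-1/2}\Z$ follows the working model.
We have $\Ci(h_\theta)\Z=\Ci(a)Y$, and coordinate $t>p$ of this vector is $e_t$.
For (b), approximate $\vartheta$ uniformly by a sine polynomial
$\sum_{l\ge1}t_l\sin l\lambda$. The entire function $\exp(\sum t_lz^l)$ has no
zeros, equals one at $z=0$, and has argument $-\sum t_l\sin l\lambda$ at
$z=e^{-i\lambda}$. Take for $a$ a Taylor polynomial of high degree.
\end{proof}

\begin{proof}[Proof of Remarks~\ref{rem:dpm} and \ref{rem:pacf}]
Let $s^2>1/4$ be the variance of $F*N(0,\sigma^2)$. By Hoeffding's lemma,
\[
 \int e^{tx}g(x)\,dx\le e^{t^2(A^2+\sigma^2)/(2s^2)}\le e^{t^2(4A^2+1)/2},
\]
so $g\in\mathcal G_K$ for some $K=K(A)$. The function
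$\log g(x)+s^2x^2/(2\sigma^2)$ is convex, so $V''\le s^2/\sigma^2$. We have
$|V(x)|\le C(1+x^2)$ locally uniformly in $(F,\sigma)$. Hence $\KL(g_0,g)$ is
continuous in $(F,\sigma)$, with the weak topology for $F$. As the prior has
full support, it suffices to find parameters with small $\KL(g_0,g)$. This is
trivial for the first class of densities $g_0$.

For the second class, let $F$ have density $(1-t)g_0+tg_1$, where $g_1$ is a
standardised density on $[-A,A]$ that is bounded away from zero there. As
$\sigma\to0$, $g$ converges to this density in $L_1$. It also stays bounded away
from zero on $[-A,A]$, because $s=1+O(\sigma^2)$. Fatou's lemma gives
$\limsup\KL(g_0,g)\le-\log(1-t)$, and $t>0$ is arbitrary.

The Durbin--Levinson recursion maps the partial autocorrelations
$\rho\in(-1,1)^p$ bijectively onto the causal region \citep{BS}. Its $l$th step
has Jacobian
$(1-\rho_l)^{\lfloor l/2\rfloor}(1+\rho_l)^{\lfloor(l-1)/2\rfloor}\le2$. So the
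density of $a$ given $p$ is at least $4^{-p}$, which implies
Remark~\ref{rem:pacf}.
\end{proof}

For a continuous function $\varphi$ with real Fourier coefficients, let
$\mathcal T(\varphi)=(\varphi_{t-s})_{1\le t\le n,\,s\in\mathbb Z}$, and put
$J=\mathcal T(1)$. Then $\Z=\mathcal T(\psi)\xi$ and
$\|\mathcal T(\varphi)\|\le\|\varphi\|_\infty$. Let $\varphi^{(m)}$ be a best
uniform approximation of $\varphi$ by trigonometric polynomials of degree at
most $m$ with real coefficients, and define
\[
 b_n(\varphi)=\min_{0\le m\le n}\big(m+n\|\varphi-\varphi^{(m)}\|_\infty^2\big),
 \qquad b_n=b_n(\psi).
\]
Always $b_n(\varphi)=o(n)$. If $\psi\in C^\alpha$, Jackson's theorem gives
$b_n=O(n^{1/(2\alpha+1)})$. Let $\osc_j$ denote the oscillation on the arc $I_j$
of length $2\pi/n$ centred at $\lambda_j$.

\begin{lemma}\label{lem:circ}
With a constant depending on $\varphi$,
\[
 \|\mathcal T(\varphi)-\Ci(\varphi)J\|_F^2+\sum_j(\osc_j\varphi)^2\le Cb_n(\varphi).
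\]
Moreover, every $f=c_\eta\fp^\eta$ satisfies
\begin{equation}\label{eq:grid}
 n\,d(f,f_0)^2\le2\sum_j\Delta_f(\lambda_j)^2+C\{(k+p)\log n+b_n\}.
\end{equation}
\end{lemma}

\begin{proof}
The matrix $\mathcal T(\varphi^{(m)})-\Ci(\varphi^{(m)})J$ has at most $2m$
non-zero rows, each of norm at most $4\|\varphi\|_\infty$. The corresponding
matrix for $\varphi-\varphi^{(m)}$ has $n$ rows of norm at most
$2\|\varphi-\varphi^{(m)}\|_\infty$. Bernstein's inequality gives
$\osc_j\varphi\le2\|\varphi-\varphi^{(m)}\|_\infty+Cm/n$. This proves the first
assertion.

The logarithmic derivative of each $\beta(\omega|l,k-l+1)$ is at most
$k/\omega+k/(1-\omega)$ in modulus, and positive mixtures inherit this bound.
With distances taken on the circle,
$|e^{i\lambda}-\zeta|\ge|\lambda-\arg\zeta|/\pi$. Hence
\begin{equation}\label{eq:logder}
 |(\log f)'(\lambda)|\le\frac k{|\lambda|}+\frac k{|\lambda-\pi|}
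 +\sum_{l=1}^p\frac{2\pi}{|\lambda-\arg\zeta_l|}.
\end{equation}
The right side is a sum of $2k+p$ terms of size at most $2\pi/|\lambda-\mu|$,
and $\sum_j\min\{1,\int_{I_j}|\lambda-\mu|^{-1}d\lambda\}\le C\log n$ for every
$\mu$. Since $\Delta_f=\tanh(\frac12\log(f/f_0))$,
\[
 \sum_j(\osc_j\Delta_f)^2\le C\sum_j\min\{1,\osc_j\log f\}
 +C\sum_j(\osc_j\log f_0)^2\le C\{(k+p)\log n+b_n\}.
\]
Now integrate $\Delta_f^2\le2\Delta_f(\lambda_j)^2+2(\osc_j\Delta_f)^2$ over
$I_j$ and sum over $j$.
\end{proof}

\begin{lemma}\label{lem:bern}
Let $c_0$ be continuous and positive on $[0,\pi]$. Then
$\Pi(\|c_\eta-c_0\|_\infty\le\delta)>0$ for all $\delta>0$. This remains true if
$\tau$ is fixed at $\int_0^1c_0(\pi\omega)d\omega$. Under (P3) and (P5), if
$c_0\in C^\alpha$ with non-integer $\alpha$, the probability is at least
$\exp(-C\delta^{-2/\alpha}\log(1/\delta))$ for small $\delta$.
\end{lemma}

\begin{proof}
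Approximate $c_0-\frac12\min c_0$ within $\delta/2$ by a polynomial of degree
$k-1$ with non-negative Bernstein coefficients, and add the constant back. This
is possible for large $k$ by Bernstein's theorem. For a positive $C^\alpha$
function the error can be made $O(k^{-\alpha/2})$ by a theorem of Lorentz
\citep[see][Result 7 and Theorem 8]{HNP}, so then $k\asymp\delta^{-2/\alpha}$
suffices.

The approximant has parameters $\tau^*\asymp1$ and $w^*_l\ge c/k$. If
$|\tau-\tau^*|\le c\delta$ and $|w_l-w_l^*|\le c\delta/k^2$ for $l<k$, then $w$
lies in the simplex and $\|c_\eta-c_0\|_\infty\le\delta$, because
$\sum_l\beta(\omega|l,k-l+1)=k$. For large $k$ the Dirichlet parameters of $w$
lie in $[c/k,1]$, so its density is at least $(c/k)^k$. Multiplying by the
volume of the cube and by the prior probabilities for $k$ and $\tau$ gives both
bounds. If $\tau$ is fixed, then $|\tau^*-\tau|\le\delta/2$, and rescaling the
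approximant changes the error by $O(\delta)$.
\end{proof}

\subsection{Tests}

The tests below use only Proposition~\ref{prop:phase}(a). For this reason they
work uniformly over the innovation density and over all causal working models.

\begin{lemma}\label{lem:test}
There are $c,C>0$ with the following property. If $1\le N\le n$, $0<\eps\le1$ and
$n\eps^2\ge C(N\log n+b_n)$, there is an event $A_n$ with
\[
 P_0(A_n^c)\le C/n+2e^{-cn\eps^2}\qquad\text{and}\qquad
 Q_\theta(A_n)\le2e^{-cn\eps^2}
\]
for all $\theta$ with $k+p\le N$, $|\log\tau|\le n$, $g\in\mathcal G_K$ and
$d(f,f_0)\ge\eps$.
\end{lemma}

\begin{proof}
\emph{Step 1: a partition.} Divide these parameters into cells. In a cell, $k$
and $p$ are constant, each $\zeta_l$ lies in a square of side $n^{-6}$, and
$\eta$ lies in an interval of length $n^{-5}$. Furthermore, $\log\tau$ and each
$\log\max\{w_l,n^{-n-4}\}$ lie in intervals of length $n^{-3}$. At most $n^{CN}$
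cells are needed.

Fix a cell and a point $\theta_*$ in it, with filter $h_*$ and spectral density
$f_*$. Let $\mathcal E$ consist of those $j$ for which $\lambda_j\in\{0,\pi\}$ or
one of $e^{\pm i\lambda_j}$ is within $1/n$ of one of the squares. The points
$e^{i\lambda_j}$ are at least $4/n$ apart, so $|\mathcal E|\le2p+2$.

Let $j\notin\mathcal E$. Within the cell, $a(\lambda_j)$ varies by a factor
$1+O(n^{-4})$, and $|\log\fp(\lambda_j)|\le Cn\log n$. The value of $\omega$
corresponding to $\lambda_j$ lies in $[1/n,1-1/n]$, where all the beta densities
are at least $n^{-n}$. Replacing each $w_l$ by $\max\{w_l,n^{-n-4}\}$ therefore
changes $c_\eta(\lambda_j)$ by a factor $1+O(n^{-3})$. Altogether,
\begin{equation}\label{eq:cell}
 |h_\theta(\lambda_j)/h_*(\lambda_j)-1|\le Cn^{-3}
 \quad\text{for $\theta$ in the cell and }j\notin\mathcal E .
\end{equation}

\emph{Step 2: a statistic for the cell.} Let $P$ be the orthogonal projection onto
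\[
 \mathcal L=\{x\in\mathbb R^n:\ x_1=\dots=x_p=0,\ \hat x_j=0\text{ for }j\in\mathcal E\},
\]
which has codimension at most $3p+2$. Let $S=P\,\Ci(f_0/f_*)P$, regarded as an
operator on $\mathcal L$, have eigenvalues $\sigma_i$. With
$\chi(\sigma)=(\sigma-1)/(\sigma+1)^2$, put
\[
 M=\Ci(h_*)^TP\chi(S)P\,\Ci(h_*),\qquad T(z)=z^TMz,\qquad
 \mathcal D=\sum_i\Big(\frac{\sigma_i-1}{\sigma_i+1}\Big)^2 .
\]
The function $((\sigma-1)/(\sigma+1))^2$ is a sum of two monotone functions with
values in $[0,1]$. Cauchy's interlacing theorem and \eqref{eq:grid} thus give
\begin{equation}\label{eq:D}
 \mathcal D\ge\sum_j\Delta_{f_*}(\lambda_j)^2-2(3p+2)\ge n\eps^2/4 .
\end{equation}
Let $\Gamma^\circ=\Ci(2\pi f_0)$. Since $S=P\,\Ci(h_*)\Gamma^\circ\Ci(h_*)^TP$,
the non-zero eigenvalues of $(\Gamma^\circ)^{1/2}M(\Gamma^\circ)^{1/2}$ are the
non-zero numbers $\sigma_i\chi(\sigma_i)$. Both $|\chi(\sigma)|$ and
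$|\sigma\chi(\sigma)|$ are at most $|\sigma-1|/(\sigma+1)$. Therefore
\[
 \|M\|+\|\chi(S)\|\le C,\qquad \|M\|_F^2+\|\chi(S)\|_F^2\le C\mathcal D,\qquad
 \tr(M\Gamma^\circ)=\tr\chi(S)+\mathcal D .
\]

\emph{Step 3: error probabilities.} Let
$A_*=\{T(\Z)\ge\tr\chi(S)+\mathcal D/2\}$. By Lemma~\ref{lem:circ}, the true
covariance matrix $\Gamma=\mathcal T(\psi)\mathcal T(\psi)^T$ satisfies
$\|\Gamma-\Gamma^\circ\|_F^2\le Cb_n$. So the mean of $T(\Z)$ under $P_0$ is
\[
 \tr(M\Gamma)\ge\tr\chi(S)+\mathcal D-C\sqrt{\mathcal Db_n}\ge\tr\chi(S)+3\mathcal D/4 .
\]
Applying \eqref{eq:HW} to $\mathcal T(\psi)^TM\mathcal T(\psi)$ gives
$P_0(A_*^c)\le2e^{-c\mathcal D}$.

For $\theta$ in the cell, let $\Omega$ be the circulant matrix with multipliers
$h_\theta/h_*-1$ outside $\mathcal E$ and zero on $\mathcal E$. Then
$P\,\Ci(h_\theta)=P\,\Ci(h_*)(I+\Omega)$. By Proposition~\ref{prop:phase}(a),
under $Q_\theta$,
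\[
 T((I+\Omega)\Z)=e^TP\chi(S)Pe,
\]
where $e$ has i.i.d.\ coordinates with density $g$. On $\{\|\Z\|\le n\}$ the left
side differs from $T(\Z)$ by at most $C/n$, by \eqref{eq:cell}. Hence
\eqref{eq:HW} gives $Q_\theta(A_*\cap\{\|\Z\|\le n\})\le2e^{-c\mathcal D}$.

Let $A_n$ be the intersection of $\{\|\Z\|\le n\}$ with the events $A_*$ of all
cells. The assertion follows from \eqref{eq:D}, the number of cells and
Markov's inequality for $\|\Z\|^2$.
\end{proof}

\subsection{Kullback--Leibler divergence}

We first make the initial values in \eqref{eq:lik} explicit. Let $p<n$, and let
$L_a$ be the lower triangular Toeplitz matrix with first column
$(1,-a_1,\dots,-a_p,0,\dots,0)^T$. Put
\[
 W=\Ci(h_\theta)\Z,\qquad O_a=L_a\Ci(a)^{-1},\qquad\widetilde W=O_aW .
\]
The matrix $O_a$ changes only the first $p$ coordinates. We have
$\|L_a\|\le\|a\|_\infty$ and, by causality, $\|L_a^{-1}\|\le\|1/a\|_\infty$. Thus
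\begin{equation}\label{eq:O}
 \|O_a^{\pm1}\|^2\le R(a),\qquad
 |\det O_a|=\prod_{l=1}^p|1-\zeta_l^n|^{-1}\ge2^{-p}.
\end{equation}
Under $Q_\theta$ we have $\widetilde W=L_aY=e+y$, where
$y_t=\sum_{l=t}^pa_lY_{t-l}$. The vector $y$ is centred, is independent of $e$,
vanishes for $t>p$, and satisfies $\E\|y\|^2\le pR(a)$. So $\widetilde W$ has
density $\tilde q(w)=\E\prod_tg(w_t-y_t)$ under $Q_\theta$. If $g=e^{-V}$ with
$V''\le\Lambda$, Jensen's inequality and a Taylor expansion give
\begin{equation}\label{eq:jensen}
 -\log\tilde q(w)\le\sum_{t=1}^nV(w_t)+\Lambda pR(a)/2 .
\end{equation}

\begin{lemma}\label{lem:KL}
Let $\|h_\theta\psi-1\|_\infty\le\delta\le1/2$ and
$g\in\mathcal N(\kappa,\Lambda)$ with $\kappa\le1$. Then, with $C$ depending only
on $\psi$,
\[
 \KL(P_0,Q_\theta)\le2n\kappa+C\Lambda\{n\delta^2+b_n+pR(a)\}.
\]
\end{lemma}

\begin{proof}
Under $P_0$, write $W=(J+D)\xi$ and $\widetilde W=(J+\widetilde D)\xi$. Since
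\[
 D=\Ci(h_\theta)\{\mathcal T(\psi)-\Ci(\psi)J\}+\Ci(h_\theta\psi-1)J,
\]
Lemma~\ref{lem:circ} gives $\|D\|_F^2\le C(b_n+n\delta^2)$, and $\|D\|\le C$. The
matrices $D$ and $\widetilde D$ differ only in their first $p$ rows. By
\eqref{eq:O}, each of these rows has squared norm at most $CR(a)$.

The covariance matrix $\Sigma=(J+D)(J+D)^T$ of $W$ is at least $cI$, because
$|h_\theta|$ and $f_0$ are bounded below. Hence
\[
 \log\det\Sigma\ge\tr(\Sigma-I)-C\|\Sigma-I\|_F^2\ge2\sum_tD_{tt}-C\|D\|_F^2 .
\]
By \eqref{eq:ZF} and \eqref{eq:O},
\begin{equation}\label{eq:ent}
 \ent(\widetilde W)\ge n\ent(g_0)+\sum_tD_{tt}-C\|D\|_F^2-p\log2 .
\end{equation}

The conditions $V''\le\Lambda$ and $\int e^{-V}=1$ imply that $V$ grows at most
quadratically and that $V\ge(V')^2/(2\Lambda)+\frac12\log(2\pi/\Lambda)$. So all
the following expectations are finite. Let $\mu=\E\xi_0V'(\xi_0)$. For
$|x|\le1/2$, the function $(1-x)g((1-x)\,\cdot)$ is a density, and therefore
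\[
 \ent(g_0)\le\E V((1-x)\xi_0)-\log(1-x)
 \le\ent(g_0)+\kappa-(\mu-1)x+(\Lambda/2+1)x^2 .
\]
Taking $x=\pm1/2$ gives $|\mu-1|\le C\Lambda$. Thus
$\mu x\le x+\kappa+C\Lambda x^2$ for all real $x$. Expanding $V$ around $\xi_t$
and using independence, we get
\begin{align*}
 \E V(\widetilde W_t)&\le\ent(g_0)+\kappa+\mu\widetilde D_{tt}
 +\frac\Lambda2\sum_s\widetilde D_{ts}^2\\
 &\le\ent(g_0)+2\kappa+\widetilde D_{tt}+C\Lambda\sum_s\widetilde D_{ts}^2 .
\end{align*}
Insert this bound, \eqref{eq:jensen} and \eqref{eq:ent} into
$\KL(P_0,Q_\theta)=-\ent(\widetilde W)-\E\log\tilde q(\widetilde W)$. The linear
terms cancel, except for $\sum_{t\le p}(\widetilde D_{tt}-D_{tt})\le CpR(a)$.
\end{proof}

\subsection{Consistency and rates}

The next lemma combines tests and prior mass in the usual way; see \citet{GV}.

\begin{lemma}\label{lem:gen}
Let Assumptions \ref{ass:data} and \ref{ass:prior} hold, where $\tau$ may also be
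fixed. Suppose that $n\eps_n^2\ge n^c$, $b_n=O(n\eps_n^2)$ and
\begin{equation}\label{eq:mass}
 \Pi\big(\KL(P_0,Q_\theta)\le Cn\eps_n^2\big)\ge e^{-Cn\eps_n^2}.
\end{equation}
Let $M_n\to\infty$ with $M_n\eps_n\to0$, and put $N_n=M_nn\eps_n^2/\log n$. Then
the posterior probability of each of the following sets tends to zero: any set of
prior probability $O(e^{-cM_nn\eps_n^2})$, the set $\{k+p>N_n\}$, and the set
$\{d(f,f_0)>M_n\eps_n\}$.
\end{lemma}

\begin{proof}
Let $\mathcal B_n$ be the set in \eqref{eq:mass}. By Jensen's inequality,
\[
 \log\int\frac{q_\theta}{p_0}\,d\Pi\ge\log\Pi(\mathcal B_n)
 -\int\log^+\frac{p_0}{q_\theta}\,d\Pi(\theta|\mathcal B_n).
\]
Since $\E\log^+(p_0/q_\theta)\le\KL(P_0,Q_\theta)+1$, the left side exceeds
$-\sqrt{M_n}\,n\eps_n^2$ with probability tending to one. For any event $A_n$ and
any parameter set $\mathcal U$,
\begin{equation}\label{eq:fubini}
 \E\Big[1_{A_n}\int_{\mathcal U}\frac{q_\theta}{p_0}\,d\Pi\Big]
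 \le\int_{\mathcal U}Q_\theta(A_n)\,d\Pi .
\end{equation}
With $A_n=\mathbb R^n$ this proves the first assertion. By (P1) and (P3), that
assertion applies to $\{k+p>N_n\}$ and to $\{|\log\tau|>n\}$. For the rest of
$\{d(f,f_0)>M_n\eps_n\}$, use \eqref{eq:fubini} with the event of
Lemma~\ref{lem:test} for $N=N_n$ and $\eps=M_n\eps_n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cons}]
Fix a small $\kappa>0$. Choose $\Lambda$ by (P4), and then $\delta$ with
$\Lambda\delta^2\le\kappa$. By \eqref{eq:phase} there are an order $p$ and a causal
$a^1$, in the support of the prior for that order, with
$\|a^1/|a^1|-e^{-i\vartheta}\|_\infty<\delta/2$. Let $\eta_1$ be in the support of
$\eta$, and put $c_0=f_0\,(2\pi|a^1|^2)^{\eta_1}$. On a small uniform neighbourhood
of $(a^1,\eta_1,c_0)$ we have $\|h_\theta\psi-1\|_\infty\le\delta$, and $pR(a)$ is
bounded. By Lemmas~\ref{lem:bern} and \ref{lem:KL}, there is a fixed set of
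positive prior probability on which $\KL(P_0,Q_\theta)\le Cn\kappa$ for all large
$n$. Here $C$ does not depend on $\kappa$. So the assumptions of
Lemma~\ref{lem:gen} hold for a sequence $\eps_n$ that tends to zero slowly enough,
and consistency follows.

Part (a) follows from Proposition~\ref{prop:phase}(b), after padding the
coefficients with zeros up to an order of positive prior probability. For (b),
take any causal $a^1$ in the support of the prior and
$\psi=\sqrt{2\pi f_0}\;\overline{a^1}/|a^1|$. With Gaussian innovations, this
linear process has the law of the data.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rates}]
We may assume $M_n\eps_n\to0$. In both cases $b_n=O(n\eps_n^2)$. By (P5) and
Lemmas~\ref{lem:KL} and \ref{lem:gen}, it suffices to show that
\begin{equation}\label{eq:target}
 \|h_\theta\psi-1\|_\infty\le C\eps_n\quad\text{and}\quad pR(a)\le Cn\eps_n^2
\end{equation}
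hold with prior probability at least $e^{-Cn\eps_n^2}$.

Suppose first that (P6) holds. Let $\sum t_l\sin l\lambda$ be the Fourier series
of $\vartheta\in C^\alpha$, and put $a^*=\exp(\sum_{l\ge1}t_le^{-il\lambda})$.
Conjugation preserves $C^\alpha$ for non-integer $\alpha$
\citep[Privalov's theorem;][Chapter III]{Zyg}, so $a^*\in C^\alpha$. The function
$a^*$ has phase $e^{-i\vartheta}$. It extends analytically to the disc, with value
one at the origin and modulus bounded away from zero.

A de la Vall\'ee Poussin mean of $a^*$ of degree $p\asymp\eps_n^{-1/\alpha}$ has
constant term one and lies within $\eps_n$ of $a^*$. If its other coefficients are
changed by at most $\eps_n/p$, the resulting $a$ satisfies
$\|a-a^*\|_\infty\le2\eps_n$. Such an $a$ is causal by the maximum principle, and
$R(a)\le C$. By (P6), these polynomials have prior probability at least
$e^{-Cp\log n}\ge e^{-Cn\eps_n^2}$. For them, \eqref{eq:target} holds as soon as
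\begin{equation}\label{eq:rest}
 |\eta-\eta_1|\le\eps_n,\qquad\|c_\eta-c_0\|_\infty\le\eps_n,
 \qquad\text{where }c_0=f_0\,(2\pi|a^*|^2)^{\eta_1}
\end{equation}
and $\eta_1\in[0,1]$ is any fixed number.

(a) By Privalov's theorem, a Gaussian process has a causal invertible
representation with $\psi\in C^\alpha$. For a causal invertible process,
$a^*=\psi_0/\psi$. With $\eta_1=1$, the function $c_0=\psi_0^2$ is therefore
constant. Taking $k=1$, for which $c_\eta=\tau$, shows that \eqref{eq:rest} has
probability at least $c\eps_n^2$.

(b) Every non-zero finite measure on a bounded subset of $\mathbb R^m$ has a point
whose $\delta$-neighbourhoods have mass at least $c\delta^m$ for small $\delta$. To
find it, bisect a cube repeatedly and keep a subcube of maximal mass. Let $\eta_1$
be such a point for the prior of $\eta$. By Lemma~\ref{lem:bern}, \eqref{eq:rest}
has probability at least $\exp(-C\eps_n^{-2/\alpha}\log n)\ge e^{-Cn\eps_n^2}$.

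If the process is Gaussian and (P6) is not assumed, let $a^*$ be such a point for
the prior of $a$, restricted to a compact set of causal polynomials of one order.
Use the representation $\psi=\sqrt{2\pi f_0}\;\overline{a^*}/|a^*|\in C^\alpha$ and
conclude in the same way.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:L1}]
(a) The proof of Theorem~\ref{thm:cons} applies with $\tau$ fixed. The functions
$c_\eta$ and $c_{0,\eta}$ have the same integral, so
\[
 \|c_\eta-c_{0,\eta}\|_1=2\int(c_{0,\eta}-c_\eta)^+
 \le4\int c_{0,\eta}|\Delta_f|\le C\,d(f,f_0).
\]

(b) We have $n\eps_n^4\to0$. Apply Lemma~\ref{lem:gen} with a sequence
$M_n'\to\infty$ such that $(M_n')^3n\eps_n^4\to0$ and $(M'_n)^2=o(M_n)$. With
posterior probability tending to one, $d=d(f,f_0)\le M'_n\eps_n$, $16kd^2<1$ and
$R(a)\le1/\eps_n$.

Let $c_\eta(\pi\omega)$ be maximal at $\omega_0$. By symmetry we may assume
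$\omega_0\le1/2$. On $[\omega_0,\omega_0+1/(4k)]$, each beta density is at least
$(1-1/(2k))^k\ge1/2$ times its value at $\omega_0$. So $c_\eta$ is at least half
its maximum on this interval. The set of $\omega$ with
$f(\pi\omega)>3f_0(\pi\omega)$ has measure at most $4d^2<1/(4k)$, and hence misses
a point of the interval. Comparison with that point gives
$\|f\|_\infty\le6\|f_0\|_\infty R(a)$. Splitting the integral according to whether
$f\le3f_0$, we obtain
$\|f-f_0\|_1\le C\{d+R(a)d^2\}\le C(M'_n)^2\eps_n$.
\end{proof}

\subsection{Inconsistency for bounded order}

\begin{proof}[Proof of Theorem~\ref{thm:incons}]
Let $p$ now denote the degree of $a^0$. Zero coefficients do not affect
\eqref{eq:lik}, so we regard every $a$ as a point of the causal region
$\mathcal A\subset\mathbb R^p$, which is open and bounded. Let
$\mathcal S\subset\overline{\mathcal A}$ be the support of its prior. Fix a closed
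ball $\mathcal K\subset\mathcal A$ centred at $a^0$. The process \eqref{eq:arma}
has $\psi=(1-\nu e^{-i\lambda})^2/a^0$ and $\int\log|\psi|=0$.

We show that the best available phase is slightly wrong, and that a spectral
density other than $f_0$ then has exponentially larger likelihood.

\emph{Step 1: the best phase.} For $a\in\overline{\mathcal A}$ put
\[
 u=\frac{a\psi}{|a\psi|}=\sum_lu_le^{-il\lambda},\qquad U_t=\sum_lu_l\xi_{t-l},
 \qquad \mathcal R_\nu(a)=\E V(U_0)-\ent(g).
\]
Here $\sum u_l^2=1$. By dominated convergence, $u\in L_2$ depends continuously on
$(a,\nu)$, and hence so does $\mathcal R_\nu(a)$. By \eqref{eq:ZF},
$\E V(U_0)\ge\ent(U_0)\ge\ent(g)$, and the first inequality is an equality only if
$U_0$ has density $g$.

Suppose that $\mathcal R_0(a)=0$, so that $U_0$ has the law of $\xi_0$. If
$\max|u_l|<1$, iterating this identity in law and applying the central limit
theorem would make $g$ Gaussian, as in P\'olya's classical argument. So
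$u=\pm z^l$ for some $l$, where $z=e^{-i\lambda}$. Regard $a$ and $a^0$ as
polynomials in $z$. Squaring gives $a(z)a^0(1/z)=z^{2l}a(1/z)a^0(z)$. Comparing
the zeros in $|z|>1$ shows that $a^0$ divides $a$. Since $a^0$ has maximal degree,
$a=a^0$.

By compactness there is a $\varrho>0$ with $\mathcal R_\nu\ge4\varrho$ on
$\mathcal A\setminus\mathcal K$ for all small $\nu$. Let $a^\nu$ minimise
$\mathcal R_\nu$ over $\mathcal S$, with minimum $\mathcal R^*$. As $\nu\to0$, we
have $\mathcal R^*\to0$ and $a^\nu\to a^0$. The function $u$ belonging to $a^\nu$
is smooth, satisfies $u(0)=1$, and tends to one uniformly. It is not identically
one for small $\nu\ne0$. Otherwise $a^\nu(z)(1-\nu z)^2/a^0(z)$ would be analytic
on the closed disc and real on its boundary. It would then be constant, so $1/\nu$
would be a zero of $a^0$.

\emph{Step 2: a score with non-zero mean.} For this $u$, the number
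$\varsigma^2=\sum_{l\ne0}u_l^2$ is positive and tends to zero with $\nu$. Put
$m_l=\E V'(U_0)\xi_{-l}$ and $\mathcal I=\E V''(U_0)$. Expand $V'$ and $V''$ around
$U_0-u_l\xi_{-l}$. Since $\E\xi_0=\E\xi_0^3=0$ and $V^{(4)}$ is bounded, we get
$m_l=\mathcal Iu_l+O(|u_l|^3)$ uniformly in $l\neq0$. Hence, uniformly in $\lambda$,
\[
 m(\lambda):=\sum_lm_le^{-il\lambda}
 =\mathcal Iu(\lambda)+(m_0-\mathcal Iu_0)+O(\varsigma^3).
\]
Integration by parts gives $\E\xi_0V'(\xi_0)=1$ and $\E V''(\xi_0)=\E V'(\xi_0)^2$.
So $m_0-\mathcal Iu_0\to1-\E V'(\xi_0)^2$ as $\nu\to0$. This limit is strictly
negative by the Cauchy--Schwarz inequality, because $g$ is not Gaussian.

The Fourier coefficients of $2\Re(m\bar u)$ are
$\gamma_l=\E V'(U_0)(U_l+U_{-l})$. If $\gamma_l=0$ for all $l\ge1$, then
\[
 \Re(m\bar u)=\mathcal I+(m_0-\mathcal Iu_0)\Re u+O(\varsigma^3)
\]
is constant. Comparing its value at $\lambda=0$ with its mean gives
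$1-u_0=O(\varsigma^3)$. For small $\nu\neq0$ this contradicts
$1-u_0\ge(1-u_0^2)/2=\varsigma^2/2$. So $\gamma_l\ne0$ for some $l\ge1$. Fix such a
$\nu$ and $l$. Constants may now depend on them, unless stated otherwise.

\emph{Step 3: the likelihood for $a\in\mathcal K$.} Define
\begin{gather*}
 X=\Ci(1/|\psi|)\Z,\qquad X^a=\Ci(a/|a|)X,\qquad s^a_t=V'(X^a_t)1_{\{t>p\}},\\
 r=(f_0/f)^{1/2},\qquad r_j=r(\lambda_j),\qquad v=\Ci(r-1)X^a ,
\end{gather*}
so that $W=X^a+v$. For fixed $a\in\mathcal A$, Lemma~\ref{lem:circ} applied to
$\psi$ and $u$ gives $\sum_t(X^a_t-U_t)^2=o_P(n)$. With the ergodic theorem and
\eqref{eq:O},
\begin{equation}\label{eq:lln}
\begin{gathered}
 \|X^a\|^2=n+o_P(n),\qquad\sum_{t\le p}(O_aX^a)_t^2=o_P(n),\\
 \sum_{t>p}V(X_t^a)=n\{\ent(g)+\mathcal R_\nu(a)\}+o_P(n).
\end{gathered}
\end{equation}
On $\mathcal K$, the matrices $\Ci(a/|a|)$ and $O_a$ are Lipschitz in $a$,
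uniformly in $n$. Using finite nets, \eqref{eq:lln} therefore holds uniformly on
$\mathcal K$.

Write $-\log\tilde q(w)=\sum_{t>p}V(w_t)+\Phi_a(w_1,\dots,w_p)$. Uniformly on
$\mathcal K$,
\[
 c\|x\|^2-C\le\Phi_a(x)\le C(1+\|x\|^2),\qquad x\in\mathbb R^p .
\]
The upper bound follows from \eqref{eq:jensen}. The lower bound holds because
$g(t)\le Ce^{-ct^2}$ and the vector $y$ is sub-Gaussian. Now
$q_\theta(\Z)=|\det O_a\det\Ci(h_\theta)|\,\tilde q(O_aW)$, and
$\log|\det O_a|$ is bounded on $\mathcal K$. A Taylor expansion of $V$ gives
\begin{equation}\label{eq:expand}
 \log q_\theta(\Z)=-n\{\ent(g)+\mathcal R_\nu(a)\}+\sum_j\log r_j
 -\langle s^a,v\rangle-\mathrm{rem},
\end{equation}
where $c\|v\|^2-o_P(n)\le\mathrm{rem}\le C\|v\|^2+o_P(n)$, uniformly in
$a\in\mathcal K$ and in all $f$. In the lower bound, $V''\ge c$ controls the last
$n-p$ coordinates of $O_av$, the function $\Phi_a$ controls the first $p$, and
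$\|O_av\|\ge c\|v\|$ by \eqref{eq:O}.

\emph{Step 4: the denominator.} Let $x$ be a small number with the sign of
$\gamma_l$. Consider those $\theta$ for which
$\|r-1+2x\cos l\lambda\|_\infty\le x^2$ and $a$ lies in a sufficiently small
neighbourhood of $a^\nu$. They have positive prior probability by
Lemma~\ref{lem:bern}. Uniformly over them, $\sum_j\log r_j\ge-Cnx^2$ and
$\|v\|^2\le Cnx^2+o_P(n)$. Moreover, $v$ is within $x^2\|X\|$ of the vector
$(-x(X^a_{t+l}+X^a_{t-l}))_t$, with indices modulo $n$. So the ergodic theorem gives
$-\langle s^a,v\rangle\ge n(x\gamma_l-Cx^2)-o_P(n)$. Taking $x$ small, we find a
$c_1>0$ such that, with probability tending to one,
\begin{equation}\label{eq:den}
 \int q_\theta(\Z)\,d\Pi\ge\exp\{-n(\ent(g)+\mathcal R^*-c_1)\}.
\end{equation}
It remains to prove that
\begin{equation}\label{eq:num}
 \int_{d(f,f_0)\le\eps_n}q_\theta(\Z)\,d\Pi
 \le\exp\{-n(\ent(g)+\mathcal R^*)+o_P(n)\}.
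\end{equation}

\emph{Step 5: reduction to few exceptional frequencies.} For a stationary ergodic
process with finite variance and finite entropy rate, $-n^{-1}\log p_0(\Z)$
converges almost surely to that rate \citep{Bar}. For \eqref{eq:arma} the rate is
at least $\ent(g)$, as one sees by conditioning on the past innovations. Thus
\begin{equation}\label{eq:smb}
 p_0(\Z)\le\exp\{-n\ent(g)+o_P(n)\}.
\end{equation}
Let $k_n=n/\sqrt{\log n}$. By (P1), $n^{-1}\log\Pi(k>k_n)\to-\infty$. By
\eqref{eq:fubini} and \eqref{eq:smb}, the set $\{k>k_n\}$ is negligible in
\eqref{eq:num}.

Now let $k\le k_n$ and $d(f,f_0)\le\eps_n$. The bound \eqref{eq:logder} has at most
$p+2$ singular points, and $k_n=o(n)$. So $\osc_j\Delta_f=o(1)$ for all but $o(n)$
indices $j$, uniformly in $\theta$. It follows that
$\sum_j\Delta_f(\lambda_j)^2=o(n)$ uniformly. Hence there is a deterministic
sequence $\delta_n\to0$ such that $\mathcal J_\theta=\{j:|r_j-1|>\delta_n\}$ has at
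most $n\delta_n$ elements.

\emph{Step 6: the numerator for $a\in\mathcal K\cap\mathcal S$.} By Parseval's
identity, the last three terms of \eqref{eq:expand} add up to at most
\[
 o_P(n)+\sum_j\Big\{\log r_j+|r_j-1||\hat X_j||\hat s_j^a|
 -c(r_j-1)^2|\hat X_j|^2\Big\}.
\]
Put $T_j^a=1+|\hat X_j|^2+|\hat s^a_j|^2+\log^+(1/|\hat X_j|)$. For
$j\notin\mathcal J_\theta$, the $j$th summand is at most $\delta_nT^a_j$. For every
$j$ it is at most $CT^a_j$, since
$\log r_j\le|r_j-1||\hat X_j|+\log^+(1/|\hat X_j|)$.

We claim that $\E(T_j^a)^2\le C$. The variables $\hat X_j$ and $\hat s^a_j$ are odd,
hence centred, functions of $\xi$ with bounded Lipschitz constants. Since
$V''\ge c$, they have uniformly sub-Gaussian tails \citep[Chapter 2]{Led}. Also, the
real or the imaginary part of $\hat X_j$ has variance at least $c$. That part is
log-concave, so its density is bounded by $C$. This proves the claim.

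By the Cauchy--Schwarz inequality, $\sum_jT^a_j=O_P(n)$ and
$\max_{|\mathcal J|\le n\delta_n}\sum_{j\in\mathcal J}T^a_j=o_P(n)$. Both bounds are
uniform on $\mathcal K$, by finite nets and
$\|s^a-s^{a'}\|\le C\|a-a'\|_\infty\|X\|$. Since $\mathcal R_\nu(a)\ge\mathcal R^*$
on $\mathcal S$, this part of the integral satisfies \eqref{eq:num}.

\emph{Step 7: the numerator for $a\notin\mathcal K$.} Here the $\zeta_l$ may approach
the unit circle, and we use a test. For $\delta>0$ there is a finite subset of
$\mathcal A\setminus\mathcal K$ such that the $\zeta_l$ of every
$a\in\mathcal A\setminus\mathcal K$ are within $\delta^2$ of those of a member $a'$.
The phases of $a$ and $a'$ then differ by at most $C\delta$ at all but $C\delta n$
frequencies. Since $\sum_j|\hat X_j|^4=O_P(n)$, this gives
$\|X^a-X^{a'}\|^2\le\sqrt\delta\,O_P(n)$. Apply \eqref{eq:lln} to the points $a'$ and
let $\delta\to0$. It follows that $P_0(A_n)\to1$ for the event $A_n$ on which
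\[
 \|X\|^2\le2n,\quad
 \max_{|\mathcal J|\le n\delta_n}\sum_{j\in\mathcal J}|\hat X_j|^2\le n\delta_n^{1/4},
 \quad
 \inf_{a\in\mathcal A\setminus\mathcal K}\sum_{t>p}V(X^a_t)\ge n(\ent(g)+3\varrho).
\]

Fix $\theta$ as in Step 5 with $a\notin\mathcal K$, and let $P$ project onto the
frequencies in $\mathcal J_\theta$. Write $W=w'+e'$, where $w'$ keeps the first $p$
coordinates and $e'$ the others. Then $\|Pw'\|^2\le p\delta_n\|w'\|^2$. Since
$W=\Ci(r)X^a$, on $A_n$ we have, uniformly in $\theta$,
\begin{equation}\label{eq:split}
 \|X^a-(I-P)(w'+e')\|=o(\sqrt n).
\end{equation}
Under $Q_\theta$, the coordinates $e'_t$, $t>p$, are i.i.d.\ with density $g$. Fix
$\delta>0$. By \eqref{eq:HW} and the Chernoff bound, outside an event of
$Q_\theta$-probability at most $Ce^{-c_2n}$,
\[
 \|e'\|^2\le2n,\qquad\|Pe'\|\le\delta\sqrt n,\qquad
 \sum_{t>p}V(e'_t)\le n(\ent(g)+\varrho).
\]
Suppose that these bounds and $A_n$ both hold. Then \eqref{eq:split} gives
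$\|w'\|\le C\sqrt n$, and therefore $\sum_{t>p}(X_t^a-e'_t)^2\le4\delta^2n$. Hence
$\sum_{t>p}V(X_t^a)\le n(\ent(g)+\varrho+C\delta)$, where $C$ depends only on $V$.
For small $\delta$ this contradicts the definition of $A_n$.

So $Q_\theta(A_n)\le Ce^{-c_2n}$, where $c_2$ depends only on $g$ and $\varrho$, and
not on $\nu$. We may therefore take $\nu$ so small that $\mathcal R^*<c_2$. By
\eqref{eq:fubini} and \eqref{eq:smb}, this part of the integral also satisfies
\eqref{eq:num}. Dividing \eqref{eq:num} by \eqref{eq:den} completes the proof.
\end{proof}

\end{document}
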